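# Almost Sure Validity of the Blockwise Bootstrap for Empirical Processes of Slowly Mixing Random Fields

Claude

*Autonomous unpublished manuscript*

Consider a stationary random field on $\mathbb R^d$ whose $\alpha$-mixing coefficient, for sets of volume at most $b$ at distance $k$, is $O(k^{-\tau}b^\theta)$. The field is observed on a grid, possibly of vanishing mesh, in a region whose scale $\lambda_n$ grows at least polynomially. It is resampled in blocks of side $\ell_n\to\infty$, where $\ell_n=O(\lambda_n^\beta)$ and $\beta<1$. Zhu and Lahiri (2002) proved almost sure validity of the bootstrapped empirical process when $\theta<\tau/d$ and $\tau$ exceeds a threshold that is at least $77d$ and diverges as $\beta\to1$. We prove it for every $\beta<1$ when $\tau>d\max\{\theta,1+\theta/2\}$, using the mixing bound only for pairs of cubes. If the bound holds for all finite unions of cubes of side at least one, then $\theta<\tau/d$ alone suffices, so the mixing coefficients need not be summable. For $0<\theta\le1$, this last inequality cannot be relaxed to equality. The results cover bounded function classes with polynomial bracketing numbers, and block lengths selected from polynomially many candidates.

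*Keywords and phrases:* Bracketing, infill asymptotics, maximal inequality, spatial block bootstrap, strong mixing.

## 1 Introduction

Let $\{Z(\mathbf s):\mathbf s\in\mathbb R^d\}$ be a stationary random field with marginal distribution $G$. Suppose that it is recorded on a grid of mesh $h_n$ inside a region of scale $\lambda_n$, and let $F_n$ be the empirical distribution of the records. Inference on $G$ rests on the empirical process
$$\xi_n=\lambda_n^{d/2}(F_n-G).\tag{1.1}$$
The covariance of $\xi_n$ involves the bivariate distributions of the field at all lags, so its law is usually estimated by resampling blocks of data. We ask how much dependence this method tolerates.

For time series, the blockwise bootstrap is due to Künsch (1989) and Liu and Singh (1992). Its almost sure validity for the empirical process was established by Bühlmann (1994), Naik-Nimbalkar and Rajarshi (1994) and Peligrad (1998). The closest work to ours is that of Zhu and Lahiri (2002), who treat random fields with infill; see also Zhu and Lahiri (2007). Theorem numbers below refer to their 2002 report. They assume a mixing bound $Ck^{-\tau}b^\theta$ with $\theta<\tau/d$, for unions of a fixed number of cubes. Their limit theorem for $\xi_n$ requires $\tau>2d$. Their bootstrap theorem requires $\tau>77d$ at best, and $\tau$ of order $d(1-\beta)^{-2}$ for blocks of side $\lambda_n^\beta$ with $\beta$ near one.

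We keep their resampling scheme and their range of block lengths. For the almost sure statements we require, as they do, that $\lambda_n$ grow at least polynomially. We obtain three results.

1. If the mixing bound holds for pairs of cubes, the bootstrap is almost surely valid when $\tau>d\max\{\theta,1+\theta/2\}$. In particular, the conditions $\tau>2d$ and $\theta<\tau/d$ of their limit theorem already suffice for the bootstrap.
2. If the bound holds for all finite unions of cubes, the bootstrap is almost surely valid whenever $\theta<\tau/d$. No further lower bound on $\tau$ is needed.
3. The second statement is false when $\theta=\tau/d\in(0,1]$.

The mixing conditions do not depend on $\beta$, on the dimension of $Z(\mathbf s)$, or on the bracketing exponent of the bounded class that indexes the process.

Infill makes almost sure statements difficult. Grids of different mesh may have no site in common, so the samples form a triangular array. The usual remedy is to sum high moments over $n$, which forces $\tau$ to be large. We instead treat all samples of comparable size as coordinates of one vector-valued field. For such fields we prove a maximal inequality of order slightly above two, in which the number of coordinates enters with an arbitrarily small exponent (Lemma 4.6).

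Section 2 gives the assumptions and the resampling scheme. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs.

## 2 Framework and Assumptions

### 2.1 Random Field

The field takes values in a measurable space $\mathbb X$, and we write $Gf=\int f\,dG$.

- **(A.1)** The field $\{Z(\mathbf s):\mathbf s\in\mathbb R^d\}$ is strictly stationary.

A *cube* is a set $\mathbf x+[0,s)^d$ with $s\ge1$. For $p\in\{1,2,\dots,\infty\}$, let $\mathfrak R_p(b)$ consist of the finite disjoint unions of at most $p$ cubes with total volume at most $b$. Let $\mathcal A(S)$ be the $\sigma$-algebra generated by $\{Z(\mathbf s):\mathbf s\in S\}$. With distances taken in the $\ell^1$-norm, put
$$\alpha_p(k;b)=\sup\big\{|P(A_1\cap A_2)-P(A_1)P(A_2)|:\ A_i\in\mathcal A(S_i),\ S_i\in\mathfrak R_p(b),\ \operatorname{dist}(S_1,S_2)\ge k\big\}.$$

- **(A.2)** There are $C_0,\tau>0$ and $\theta\ge0$ such that $\alpha_p(k;b)\le C_0k^{-\tau}b^\theta$ for all $k,b\ge1$, where either
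  - (a) $p=\infty$ and $\tau>d\theta$, or
  - (b) $p=1$ and $\tau>d\max\{\theta,\,1+\theta/2\}$.

Zhu and Lahiri (2002) impose the bound with a finite $p\ge18$. Since $\tau>2d$ and $\theta<\tau/d$ imply the inequality in (b), the mixing hypothesis of each of their theorems implies (A.2)(b). Case (a) asks for the bound on more sets and asks less of the exponents.

The empirical process is indexed by a class $\mathcal F$ of measurable functions $\mathbb X\to[0,1]$. A bracket of size $\delta$ is a set $\{f:l\le f\le u\}$, where $l\le u$ are measurable and $G(u-l)\le\delta$.

- **(A.3)** For some $C_1,\nu<\infty$ and all $\delta\in(0,1]$, the class $\mathcal F$ is covered by at most $C_1\delta^{-\nu}$ brackets of size $\delta$.

For $\mathbb X=\mathbb R^m$, the indicators of the lower orthants satisfy (A.3) with $\nu=m$, whatever $G$ is. This choice gives the empirical distribution function, and we then write $\xi_n(z)$ for $z\in\mathbb R^m$.

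### 2.2 Asymptotic Framework

The sampling region is $R_n=\lambda_nR_0$. For a fixed $\mathbf c\in\mathbb R^d$, the sampling sites are $\mathcal S_n=R_n\cap h_n(\mathbf c+\mathbb Z^d)$.

- **(A.4)** The set $R_0\subset(-1/2,1/2]^d$ is open, contains the origin, and has a boundary of Lebesgue measure zero. Moreover, $\lambda_n\to\infty$ and $0<h_n\le1$.

Both a fixed mesh and infill at any rate are allowed. The sample size is $N_n=|\mathcal S_n|\sim|R_0|\lambda_n^dh_n^{-d}$. We put $F_nf=N_n^{-1}\sum_{\mathbf s\in\mathcal S_n}f(Z(\mathbf s))$ and regard (1.1) as an element of $\ell^\infty(\mathcal F)$. Weak convergence, denoted by $\rightsquigarrow$, is understood as in van der Vaart and Wellner (1996), with outer expectations and probabilities where necessary.

### 2.3 Blockwise Bootstrap

We use the scheme of Zhu and Lahiri (2002), which is based on a proposal of Bühlmann and Künsch (1999). Let $\ell_n$ be the block side, and let $\mathcal K_n$ be the set of $\mathbf k\in\mathbb Z^d$ for which $\ell_n(\mathbf k+[0,1)^d)$ meets $R_n$. Define the templates and the admissible shifts by
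$$\mathcal B_{n,\mathbf k}=\big(\mathcal S_n\cap\ell_n(\mathbf k+[0,1)^d)\big)-\ell_n\mathbf k,\qquad \mathcal T_n=\{\mathbf t\in h_n\mathbb Z^d:\mathbf t+[0,\ell_n)^d\subset R_n\}.$$
In practice $\ell_n$ is a multiple of $h_n$, so that shifted templates consist of observed sites. The proofs do not use this.

Draw $\mathbf t_{\mathbf k}$, $\mathbf k\in\mathcal K_n$, uniformly from $\mathcal T_n$, independently of each other and of the field. Write $E_*$ and $\operatorname{Var}_*$ for moments with respect to these draws, and set
$$F_n^*f=N_n^{-1}\sum_{\mathbf k\in\mathcal K_n}\ \sum_{\mathbf s\in\mathcal B_{n,\mathbf k}+\mathbf t_{\mathbf k}}f(Z(\mathbf s)),\qquad \xi_n^*=\lambda_n^{d/2}(F_n^*-E_*F_n^*).$$
The bootstrap error is the bounded Lipschitz distance
$$\Delta_n=\sup_\varphi|E_*\varphi(\xi_n^*)-E\varphi(\xi_n)|,$$
where $\varphi$ ranges over the 1-Lipschitz maps $\ell^\infty(\mathcal F)\to[-1,1]$. For almost sure statements we assume the following.

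- **(A.5)** $\ell_n\to\infty$, $\ell_n=O(\lambda_n^\beta)$ for some $\beta<1$, and $\sum_n\lambda_n^{-\zeta}<\infty$ for some $\zeta>0$.

Zhu and Lahiri (2002) require the series to converge for every $\zeta>d$.

## 3 Main Results

### 3.1 Weak Convergence of Empirical Processes

Assumption (A.2)(a) does not supply an integrable bound on the covariances, so we define the limiting covariance by averaging. For bounded measurable $f,g$ and $0<h\le1$, let
$$\gamma_h(f,g)=\lim_{L\to\infty}L^{-d}h^{2d}\sum_{\mathbf s,\mathbf s'\in h\mathbb Z^d\cap[0,L)^d}\operatorname{Cov}\big(f(Z(\mathbf s)),g(Z(\mathbf s'))\big).\tag{3.1}$$

**Theorem 3.1** *Assume (A.1)–(A.4). Then the limits (3.1) exist. If*
$$\gamma(f,g)=\lim_n\gamma_{h_n}(f,g)\ \text{ exists for all } f,g\in\mathcal F,\tag{3.2}$$
*then $\xi_n\rightsquigarrow\mathcal W$. Here $\mathcal W$ is a tight centered Gaussian process with covariance $\gamma/|R_0|$ and with uniformly $L^1(G)$-continuous paths.*

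*Condition (3.2) holds if $h_n$ is constant. It also holds if $h_n\to0$ and each function $c_{f,g}(\mathbf u)=\operatorname{Cov}(f(Z(\mathbf 0)),g(Z(\mathbf u)))$, $f,g\in\mathcal F$, is continuous almost everywhere. In that case*
$$\gamma(f,g)=\lim_{L\to\infty}\int\prod_{i=1}^d(1-|u_i|/L)_+\,c_{f,g}(\mathbf u)\,d\mathbf u,\tag{3.3}$$
*which equals $\int c_{f,g}$ when $c_{f,g}$ is integrable.*

By Lemma 4.8 below, (3.2) is also necessary for weak convergence. The continuity assumption serves only to turn Riemann sums into integrals.

For sequences, Rio (2000, Theorems 7.2 and 7.3) proves convergence of the empirical distribution function when $\tau>1$. For general bracketing classes, Andrews and Pollard (1994) and Ben Hariz (2005) tie the polynomial mixing rate to the bracketing numbers. Dedecker, Kroll, Merlevède and Wendler (2026) allow much larger classes than ours, including unbounded ones, under geometric mixing. For fields, the central limit theorem of Bolthausen (1982) assumes summability of $k^{d-1}$ times the mixing coefficient. When $\theta=0$, case (a) is closely related to $\rho$-mixing (Bradley, 1993).

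### 3.2 Weak Convergence of Bootstrapped Empirical Processes

The following is the main theorem.

**Theorem 3.2** *Assume (A.1)–(A.4).*

- *(i) If (A.5) holds, then $\Delta_n\to0$ almost surely. If (3.2) also holds, then with probability one $\xi_n^*\rightsquigarrow\mathcal W$ conditionally on the field.*
- *(ii) If only $\ell_n\to\infty$ and $\ell_n/\lambda_n\to0$, then $\Delta_n\to0$ in probability.*

For distribution functions, weak convergence in the supremum norm implies weak convergence in the Skorohod topology. Part (i) can therefore be compared directly with Theorem 3.2 of Zhu and Lahiri (2002).

| | Sets in the mixing bound | Requirement besides $\theta<\tau/d$ |
|---|---|---|
| Zhu and Lahiri (2002) | unions of $p\ge18$ cubes | $\tau>77d$, and more for large $\beta$ |
| Theorem 3.2, case (b) | single cubes | $\tau>d(1+\theta/2)$; $\tau>2d$ suffices |
| Theorem 3.2, case (a) | all finite unions of cubes | none |

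For example, with $d=3$ and $\beta=3/5$ their threshold is $118.53d$.

**Remark 3.1** *Theorems 3.1 and 3.2 also apply to a stationary field on $\mathbb Z^d$, with $h_n\equiv1$. Extend the field to be constant on the cells $\mathbf i+[0,1)^d$ and impose (A.2) on the extension. In this case the proofs use invariance only under integer translations.*

With $d=1$ and $\theta=0$, case (b) thus covers strongly mixing sequences with $\tau>1$. This is the rate in Theorem 2.3 of Peligrad (1998), which concerns real observations and a narrower range of block lengths. Radulović and Wegkamp (2017) extend her result to classes of bounded variation on the line, and Radulović (1996) treats VC classes under $\beta$-mixing. For lattice fields, Tewes, Nordman and Politis (2017) weaken the conditions for the block bootstrap of the sample mean. Bucchia and Wendler (2017) study a wild bootstrap for fields with values in a Hilbert space.

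### 3.3 Sharpness of the Mixing Condition

**Theorem 3.3** *For every $d\ge1$ there is a stationary integer-valued field such that, for all $k,b\ge1$,*
$$\alpha_\infty(k;b)\le Ck^{-d\theta}b^\theta\quad(0<\theta\le1),\qquad \alpha_p(k;b)\le C_pk^{-d}b^{1/2}\quad(p<\infty),$$
*and whose empirical distribution function has the following properties under every design satisfying (A.4).*

- *(i) $|\xi_n(0)|\to\infty$ in probability.*
- *(ii) There are block lengths $\ell_n\to\infty$ with $\ell_n=O(\lambda_n^{1/2})$ for which $\liminf_n\Delta_n\ge1$ almost surely.*

So the threshold in (A.2)(a) is exact for each $0<\theta\le1$. The theorem also shows that $\theta<\tau/d$ alone is not enough for any finite $p$. We do not determine the exact threshold in case (b), or in case (a) when $\theta>1$.

### 3.4 Applications

The first application shows that case (a) admits arbitrarily slow polynomial mixing.

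**Example 3.1** *A Gaussian field.* Fix $\tau>0$ and put $c=(2^\tau-1)/2$. Let $X(\mathbf s)$ be the integral of Gaussian white noise over $\mathbf s+[0,1)^d$, and let
$$Z(\mathbf s)=X(\mathbf s)+c\sum_{j\ge1}2^{-j\tau}X(\mathbf s+2^j\mathbf e_1).$$
The transfer function $A(\mathbf x)=1+c\sum_j2^{-j\tau}e^{i2^jx_1}$ has modulus in $[1/2,3/2]$. Linear combinations of $Z$ over two sets $S_1,S_2$ have covariance proportional to $\int\psi_1\bar\psi_2|A|^2$, where $\psi_i$ is the Fourier transform of a function supported in $S_i+[0,1)^d$.

Suppose that the sets are at distance $k>2d$. Dropping the terms of $A$ with $2^j>k/2$ makes the integral vanish and changes $|A|^2$ by $O(k^{-\tau})$. Hence all these correlations are $O(k^{-\tau})$. By Kolmogorov and Rozanov (1960), they bound the mixing coefficient, so (A.2)(a) holds with $\theta=0$. The order $k^{-\tau}$ is exact, because the covariance at lag $2^j\mathbf e_1$ is at least $c2^{-j\tau}$. For $\tau\le d$, Theorem 3.2 therefore applies although $\sum_kk^{d-1}\alpha_1(k;1)=\infty$.

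Because $\zeta$ in (A.5) is arbitrary, the block length may be chosen from the data. Write $\Delta_n(\ell)$ for the error at block length $\ell$.

**Corollary 3.4** *Assume (A.1)–(A.4) and $\sum_n\lambda_n^{-\zeta}<\infty$ for some $\zeta>0$. Let $\mathcal L_n$ be deterministic sets of block lengths with $|\mathcal L_n|\le\lambda_n^{\zeta'}$, $\min\mathcal L_n\to\infty$ and $\max\mathcal L_n\le\lambda_n^\beta$, where $\zeta'<\infty$ and $\beta<1$. Then*
$$\max_{\ell\in\mathcal L_n}\Delta_n(\ell)\to0\quad\text{almost surely}.$$
*Suppose further that $\mathcal F$ is the class of lower orthants, that (3.2) holds, and that $\mathcal W\not\equiv0$. For $0<a<1$, let $\hat q_n$ be the bootstrap $(1-a)$-quantile of $\sup_z|\xi_n^*(z)|$ at any data-dependent length in $\mathcal L_n$. Then the band $F_n\pm\lambda_n^{-d/2}\hat q_n$ contains $G$ with probability tending to $1-a$.*

## 4 Proofs

Put $\kappa=\tau/d-\theta$ in case (a) and $\kappa=\tau/d-\max\{\theta,1+\theta/2\}$ in case (b). Then $\kappa>0$. Define
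$$\epsilon=\min\{\kappa/(8+\theta),\,1/8\},\qquad r=2+\epsilon,\qquad \eta_1=d(1/2-1/r).$$
Constants $C$ may depend on the fixed quantities in the assumptions. Subscripts indicate any further dependence. The $L^r(P)$-norm is $\|\cdot\|_r$. In both cases of (A.2),
$$\alpha_1(L;(kL)^d)\le C_kL^{-d\kappa}\qquad(k,L\ge1).\tag{4.1}$$
For $s\ge1$ and $\mathbf x\in\mathbb R^d$, the field $Z(\mathbf x+s\,\cdot)$ satisfies (A.2) with the same constants, since $s^{d\theta-\tau}\le1$. We refer to this as *rescaling*.

If $U,U'$ are real and generate $\sigma$-algebras with mixing coefficient $\alpha$, then $|\operatorname{Cov}(U,U')|\le4\alpha\|U\|_\infty\|U'\|_\infty$. We also use the inequality $|\operatorname{Cov}(U,U')|\le C\alpha^{1-2/r}\|U\|_r\|U'\|_r$ of Davydov (1968).

### 4.1 Proof of Theorem 3.1

#### Lemmas for Moment Bounds

For $x\in\mathbb R^N$, write $|x|_s=(N^{-1}\sum_j|x_j|^s)^{1/s}$. No constant below depends on $N$.

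The first lemma interpolates a Hilbert space covariance inequality. The interpolation idea is familiar from the theory of $\theta$-Hilbertian spaces (Pisier, 2010).

**Lemma 4.1** *Let $1<s<\infty$ and $1/s+1/s'=1$. Let $U,U'$ be random vectors with $|U|_s\le1$ and $|U'|_{s'}\le1$, whose $\sigma$-algebras have mixing coefficient $\alpha$. Then*
$$\Big|N^{-1}\sum_j\operatorname{Cov}(U_j,U_j')\Big|\le C\alpha^{2/\max\{s,s'\}}.$$

**Proof:** For $s=2$ the bound is $C\alpha$ with an absolute constant. This is Lemma 2.2 of Dehling and Philipp (1982), a consequence of Grothendieck's inequality. It extends to complex vectors by separating real and imaginary parts. With the covariance taken bilinear, define
$$\Phi(z)=N^{-1}\sum_j\operatorname{Cov}\big(\operatorname{sgn}(U_j)|U_j|^{sz},\ \operatorname{sgn}(U'_j)|U'_j|^{s'(1-z)}\big).$$
This function is bounded and continuous on $0\le\operatorname{Re}z\le1$ and analytic inside. On each boundary line, one vector has entries of modulus at most one and the other has $|\cdot|_1$-norm at most one, so $|\Phi|\le2$. On $\operatorname{Re}z=1/2$, both have $|\cdot|_2$-norm at most one, so $|\Phi|\le C\alpha$. The three lines theorem at $z=1/s$ gives the claim. $\square$

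The next lemma uses distant translates, as in Bradley (1993).

**Lemma 4.2** *Assume (A.2)(a). Let $S_1,S_2\in\mathfrak R_\infty(b)$ be at distance at least $k\ge1$, and let $A\in\mathcal A(S_1)$, $B\in\mathcal A(S_2)$. Then*
$$|P(A\cap B)-P(A)P(B)|\le C\{P(A)+P(B)\}^{(1-\theta)_+}k^{-\tau}b^\theta .$$

**Proof:** Put $u=P(A)+P(B)$. Only the case $\theta<1$, $0<u\le1/4$ needs proof. Let $M=\lfloor1/(2u)\rfloor\ge1/(4u)$. Let $A_i,B_i$ be the translates of $A,B$ by $i\mathbf w$, for $1\le i\le M$. When $\mathbf w$ is large, the events $\bigcap_iA_i^c$ and $\bigcap_iB_i^c$ depend on sets in $\mathfrak R_\infty(Mb)$ at distance at least $k$. By (A.2), the $M$ pairs $(A_i,B_i)$ become independent as $\mathbf w\to\infty$. Hence
$$\big|P(A^c\cap B^c)^M-\{P(A^c)P(B^c)\}^M\big|\le C_0k^{-\tau}(Mb)^\theta .$$
Both bases are at least $1-u$, and their difference is $P(A\cap B)-P(A)P(B)$. Since $M(1-u)^{M-1}\ge M/2$, the mean value theorem bounds the absolute difference by $2C_0k^{-\tau}b^\theta M^{\theta-1}$. $\square$

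An *array* is a family of centered random vectors $Y(\mathbf i)\in[-1,1]^N$, $\mathbf i\in\mathbb Z^d$, with $Y(\mathbf i)$ measurable for $\mathcal A(\mathbf i+[0,1)^d)$. Arrays need not be stationary, and our bounds are uniform over arrays. A *dyadic cube* is a set $Q=L(\mathbf i+[0,1)^d)$ with $L\in\{1,2,4,\dots\}$. Put $S(Q)=\sum_{\mathbf i\in Q}Y(\mathbf i)$.

Fix an even integer $q\ge4$. With suprema over the dyadic cubes of side $L$, define
$$m(L)=L^{-d/2}\sup_Q\big\||S(Q)|_q\big\|_r,\qquad \sigma(L)=L^{-d/2}\sup_{Q,j}\|S_j(Q)\|_2,\qquad \mu(L)=1\vee\max_{L'\le L}m(L').$$
Trivially $m(L)\le L^{d/2}$. We bound $m$ by induction on the scale, in the tradition of Ibragimov (1975). Large summands are handled in the manner of Hoffmann-Jørgensen (1974).

Let $k\ge2$ be a power of two. A dyadic cube of side $kL$ consists of $k^d$ cubes $L(\mathbf i+[0,1)^d)$. Sort them by $\mathbf i$ modulo 2 into $2^d$ classes of $K=(k/2)^d$ cubes each. Fix a class $Q_1,\dots,Q_K$, and write
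$$X_i=S(Q_i),\qquad V=L^d,\qquad \mu=\mu(L),\qquad x_0=\mu V^{1/2+\epsilon}.$$
Any subfamily with at least two members is divided into two nonempty parts by a slab of width $L$ perpendicular to an axis. The parts lie in two cubes of side $kL$ on opposite sides of the slab. By (4.1), their mixing coefficient is at most $C_kV^{-\kappa}$. We call this *splitting*.

**Lemma 4.3** *Let $J=\lceil2/\kappa\rceil$. For $L\ge L_0(q)$ and $x\ge2x_0$,*
$$P\big(|X_i|_q>x\text{ for at least }J+1\text{ indices }i\big)\le C_k\,\mu^2V^{1-\epsilon}x^{-2}.$$

**Proof:** We may assume $x\le V$, since $|X_i|_q\le V$. Put $\pi=\mu^2V/x^2$, so that $V^{-1}\le\pi\le V^{-2\epsilon}$. We must prove the bound $C_k\pi V^{-\epsilon}$.

*Case (a).* It suffices to bound $P(|X_1|_q>x,\ |X_2|_q>x)$. A large sum can be detected from a small random subset of its terms, by Maurey's empirical method (Pisier, 1981).

Let $b=\lceil V^{2+\epsilon}/x^2\rceil\le2\pi V^{1+\epsilon}$. Independently for $i=1,2$, sample $b$ lattice points uniformly with replacement from $Q_i$. Let $\hat X_i$ be $V/b$ times the sum of the sampled vectors $Y$. Write $P',E'$ for this sampling, with the field held fixed.

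Hoeffding's inequality in each coordinate gives $E'|\hat X_i-X_i|_q\le C_qVb^{-1/2}\le C_qxV^{-\epsilon/2}$. This is at most $x/6$ for large $L$. Changing one sampled point changes $|\hat X_i-X_i|_q$ by at most $2V/b$. The bounded differences inequality (McDiarmid, 1989) therefore gives, for $L\ge L_0(q)$,
$$P'(|\hat X_i-X_i|_q>x/3)\le\exp(-V^\epsilon/72)\le V^{-1}\le1/2.$$
Let $A_i=\{|\hat X_i|_q>2x/3\}$. It follows that
$$P(|X_1|_q>x,\ |X_2|_q>x)\le4E'P(A_1\cap A_2),\qquad E'P(A_i)\le P(|X_i|_q>x/3)+V^{-1}\le10\pi .$$
For fixed samples, $A_1$ and $A_2$ depend on unions of at most $b$ unit cubes at distance at least $L$. By Lemma 4.2, the independence of the two samples, and Jensen's inequality,
$$E'P(A_1\cap A_2)\le100\pi^2+C\pi^{(1-\theta)_++\theta}\,V^{\theta(1+\epsilon)-\tau/d}\le C\pi V^{-\epsilon}.$$
The last step uses $(1-\theta)_++\theta\ge1$ and $(1+\theta)\epsilon\le\kappa$.

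*Case (b).* Call a dyadic cube $Q$ *large* if $|S(Q)|_q>x_0$. A large cube has volume greater than $V^{1/2}$. Let $\chi_i$ be the number of large dyadic cubes contained in $Q_i$. Chebyshev's inequality at each dyadic level gives
$$E\chi_i\le(1+\log_2V)V^{-2\epsilon}.$$
Starting from $Q_i$, repeatedly divide each large cube into its $2^d$ children. This ends with a partition into at most $1+2^d\chi_i$ cubes that are not large. Hence $|X_i|_q>x$ implies $\chi_i\ge x/(2^{d+1}x_0)$.

Put $w_t=V^{1/2+t/(2J)}$. For $1\le t\le J$, let $\chi_{i,t}$ count the large cubes in $Q_i$ with volume in $(w_{t-1},w_t]$. If $J+1$ of the sums exceed $x$ in norm, the pigeonhole principle gives $i\ne i'$ and a common $t$ with
$$\min\{\chi_{i,t},\chi_{i',t}\}\ge x/(2^{d+1}Jx_0).$$
Each $\chi_{i,t}$ is a sum of at most $2V/w_{t-1}$ indicators, and each indicator depends on one cube of volume at most $w_t$. Thus
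$$|\operatorname{Cov}(\chi_{i,t},\chi_{i',t})|\le CV^{1/J}V^{2-\tau/d}w_t^{\theta-2}\le CV^{1/J-\kappa}\le CV^{-4\epsilon}.$$
For the middle inequality, check the endpoints $w=V^{1/2}$ and $w=V$. Markov's inequality for $\chi_{i,t}\chi_{i',t}$, summed over $i,i',t$, bounds the required probability by
$$C_k(x_0/x)^2(1+\log_2V)^2V^{-4\epsilon}\le C_k\pi V^{-\epsilon}.\qquad\square$$

**Lemma 4.4** *For $L\ge L_0(k,q)$,*
$$m(kL)\le C_q\{k^{-\eta_1}m(L)+\sigma(L)\}+C_k\,\mu(L)L^{-\eta_1},$$
*where $C_q$ does not depend on $k$.*

**Proof:** Put $y=K^{1/r}m(L)V^{1/2}$, which we may assume positive. Then $E|X_i|_q^r\le y^r/K$ and $P(|X_i|_q>y)\le1/K$. We show that
$$\Big\|\,\big|\textstyle\sum_iX_i\big|_q\Big\|_r\le C_q\{y+(KV)^{1/2}\sigma(L)\}+C_k\mu V^{1/r}.\tag{4.2}$$
Adding the $2^d$ classes and dividing by $(kL)^{d/2}$ then proves the lemma. Define
$$T_i=X_i1\{|X_i|_q\le y\},\qquad U_i=|X_i|_q1\{y<|X_i|_q\le2x_0\},\qquad H_i=|X_i|_q1\{|X_i|_q>2x_0\},$$
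and let $\tilde T_i=T_i-ET_i$. Since $EX_i=0$, we have $\sum_i|ET_i|_q\le y^{1-r}\sum_iE|X_i|_q^r\le y$. Therefore
$$\big|\textstyle\sum_iX_i\big|_q\le\big|\sum_i\tilde T_i\big|_q+y+\sum_iU_i+\sum_iH_i .$$

*The terms $\tilde T_i$.* Expand $E|\sum_i\tilde T_i|_q^q$ into $K^q$ terms $N^{-1}\sum_jE\prod_i\tilde T_{ij}^{a_i}$, where $\sum_ia_i=q$. At most $q-1$ successive splittings turn such a term into $N^{-1}\sum_j\prod_iE\tilde T_{ij}^{a_i}$.

The error of one splitting has the form $N^{-1}\sum_j\operatorname{Cov}(A_j,B_j)$. Here $B_j$ is the product over one part, of total degree $a$ with $1\le a\le q-1$. The factor $A_j$ is the product over the other part, multiplied by the expectations already split off. Hölder's and Jensen's inequalities give $|B|_{q/a}\le(2y)^a$ and $|A|_{q/(q-a)}\le(2y)^{q-a}$. By Lemma 4.1, the total error is at most $C_{k,q}V^{-2\kappa/q}y^q$, and hence at most $y^q$ for $L\ge L_0(k,q)$.

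The factorized expression is the corresponding moment for independent vectors with the laws of the $\tilde T_i$. By the inequality of Rosenthal (1970) in each coordinate, it is at most
$$C_q\Big\{(KV\sigma(L)^2)^{q/2}+\sum_iE|\tilde T_i|_q^q\Big\}.$$
Moreover $\sum_iE|\tilde T_i|_q^q\le2^qy^{q-r}\sum_iE|X_i|_q^r\le(2y)^q$. As $r\le q$, these terms obey (4.2).

*The terms $U_i$.* Let $I_i=1\{U_i>0\}$. Since $r\le3$, Hölder's inequality gives $(\sum_iU_i)^r\le\sum_{i,j,l}U_i^rI_jI_l$. Splitting factorizes each expectation over the distinct indices, with error at most $C_kV^{-\kappa}x_0^r$. Using $EI_j\le1/K$ and $\kappa\ge8\epsilon$, we obtain
$$E\big(\textstyle\sum_iU_i\big)^r\le5y^r+C_kV^{-\kappa}x_0^r\le5y^r+C_k\mu^rV.$$

*The terms $H_i$.* Let $H$ be the $(J+1)$-th largest of the $H_i$, with $H=0$ if $K\le J$. Then $\sum_iH_i\le J\max_i|X_i|_q+KH$, and the maximum has $L^r$-norm at most $y$. Lemma 4.3 gives $P(H>x)\le C_k\mu^2V^{1-\epsilon}x^{-2}$ for $x\ge2x_0$. The bound extends to all $x>0$, because $H$ takes no value in $(0,2x_0]$. Since $H\le V$, integration gives
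$$EH^r\le C_k\mu^2V^{1-\epsilon}V^{r-2}\le C_k\mu^rV.$$
This proves (4.2). $\square$

**Lemma 4.5** *There is $\eta_2>0$ with the following property. If $N=1$ and a dyadic cube $Q$ is partitioned into dyadic cubes $Q'$ of side $L'$, then*
$$\Big|\operatorname{Var}S(Q)-\sum_{Q'}\operatorname{Var}S(Q')\Big|\le C|Q|(L')^{-\eta_2}.$$

**Proof:** Take $q=4$. For $N=1$ we have $\sigma\le m$. Lemma 4.4 therefore gives $m(kL)\le C'\mu(L)$ for $L\ge L_1(k)$, where $C'\ge1$ does not depend on $k$. Iteration yields $\mu(L)\le C_kL^{\log C'/\log k}$. Since $k$ is arbitrary, $m(L)\le C_\delta L^\delta$ for every $\delta>0$.

Let $Q_1\ne Q_2$ be dyadic cubes of side $L$. Put $c=d\kappa(1-2/r)$ and $\delta_0=c/(d+1+c)$. Divide both cubes into dyadic cubes of side $g$, the largest power of two not exceeding $L^{1-\delta_0}$. Among pairs with one member in each of $Q_1$ and $Q_2$, at most $C(L/g)^{d-1}$ touch. All other pairs are at distance at least $g$. Apply the Cauchy–Schwarz inequality to the former, and Davydov's inequality with (4.1) to the latter. This gives
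$$|\operatorname{Cov}(S(Q_1),S(Q_2))|\le C_\delta\,g^{d+2\delta}\{(L/g)^{d-1}+(L/g)^{2d}g^{-c}\}\le C_\delta L^{d+2\delta-\delta_0}.$$
Take $\delta=\delta_0/4$ and $\eta_2=\delta_0/2$. Passing from the partition of $Q$ at side $2L$ to that at side $L$ changes the sum of variances by at most $C|Q|L^{-\eta_2}$. Sum over dyadic $L\ge L'$. $\square$

**Lemma 4.6** *There is $\eta\in(0,\eta_1)$ with the following property. If an array satisfies $\operatorname{Var}Y_j(\mathbf i)\le\rho$ for all $\mathbf i,j$, then for every dyadic cube $Q$ of side $L$ and every $\delta>0$,*
$$\max_j\|S_j(Q)\|_2\le CL^{d/2}\rho^\eta,\tag{4.3}$$
$$\Big\|\max_j|S_j(Q)|\Big\|_r\le C_\delta N^\delta L^{d/2}(\rho^\eta+L^{-\eta}).\tag{4.4}$$

**Proof:** We may assume $0<\rho\le1$. Let $L'$ be the largest power of two not exceeding $\rho^{-1/(2d)}$. For $L\le L'$, the triangle inequality gives $\sigma(L)^2\le L^d\rho\le\rho^{1/2}$. For $L>L'$, Lemma 4.5 gives $\sigma(L)^2\le\rho^{1/2}+C(L')^{-\eta_2}$. Thus (4.3) holds with $\eta=\min\{1/4,\eta_2/(4d),\eta_1/2\}$.

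Choose an even $q\ge\max\{4,1/\delta\}$. Then choose $k$ so that $C_qk^{-\eta_1}\le k^{-\eta}/4$ in Lemma 4.4. For all $L$ beyond a threshold depending on $\delta$,
$$m(kL)\le\tfrac14k^{-\eta}m(L)+C_\delta\rho^\eta+C_\delta\,\mu(L)L^{-\eta_1}.$$
After increasing the threshold, the right side is at most $\mu(L)/2+C_\delta$. Hence $\sup_L\mu(L)\le C_\delta$. Inserting this bound in the display and using induction gives $m(L)\le C_\delta(\rho^\eta+L^{-\eta})$ for all $L$. Finally, $\max_j|x_j|\le N^{1/q}|x|_q$. $\square$

We shall apply Lemma 4.6 to *weighted sums*
$$W_j=h_j^d\sum_{\mathbf s\in A_j}w_j(\mathbf s)\{g_j(Z(\mathbf s))-Gg_j\},\qquad1\le j\le N.\tag{4.5}$$
Here $0<h_j\le1$, the weights are deterministic with $|w_j|\le1$, and $|g_j|\le1$ with $G|g_j|\le\rho$. Each $A_j$ lies in a translate of $h_j\mathbb Z^d$, and all the $A_j$ lie in one cube of side $L$.

A unit cell contains at most $(2/h_j)^d$ points of $A_j$. The contributions of the cells, divided by $2^{d+1}$, therefore form an array with variances at most $\rho$. After a translation, the cube lies in a dyadic cube of side less than $2L$. Hence (4.3) and (4.4) hold with $W_j$ in place of $S_j(Q)$. Different coordinates may use different grids.

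#### Lemmas for Finite Dimensional Distributions

In the next two lemmas, constants may depend on the functions involved.

**Lemma 4.7** *The limits (3.1) exist and are bounded in $h$. Let $f$ be bounded, and let $A\subset\mathbb R^d$ be bounded with boundary of measure zero. Then, as $\lambda\to\infty$,*
$$\lambda^{-d}\operatorname{Var}\Big(h^d\sum_{\mathbf s\in\lambda A\cap(\mathbf x+h\mathbb Z^d)}f(Z(\mathbf s))\Big)-|A|\gamma_h(f,f)\to0$$
*uniformly in $h\in(0,1]$ and $\mathbf x\in\mathbb R^d$.*

**Proof:** Rescale to cells of side $s=h\lceil1/h\rceil\in[1,2)$. Let $L$ be a power of two. Since $sL$ is a multiple of $h$, the grid points in any cube of side $sL$ form a translate of one pattern. The variance of the corresponding sum can thus be written as $(sL)^d\gamma_{h,L}$. Lemma 4.5 gives $|\gamma_{h,L}-\gamma_{h,L'}|\le C(L')^{-\eta_2}$ for $L\ge L'$. So $\gamma_{h,L}$ converges, uniformly in $h$, to a bounded limit $\gamma_{h,\infty}$.

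Now enclose $\lambda A$ in a translated dyadic cube of side $O(\lambda)$, and apply Lemma 4.5 with $L'$ fixed. The cubes of side $sL'$ inside $\lambda A$ have total volume $(|A|+o(1))\lambda^d$. There are $o(\lambda^d)$ cubes that meet the boundary, and each contributes at most $C_{L'}$. The normalized variance is therefore $|A|\gamma_{h,\infty}+O((L')^{-\eta_2})+o(1)$, uniformly in $h$ and $\mathbf x$. Let $L'\to\infty$. The choice $A=[0,1)^d$ shows that $\gamma_{h,\infty}=\gamma_h(f,f)$, and polarization gives (3.1) in general. $\square$

**Lemma 4.8** *For any finite family of bounded functions $f_i$, the bounded Lipschitz distance between the law of $(\xi_n(f_i))_i$ and the centered normal law with covariance $(\gamma_{h_n}(f_i,f_j)/|R_0|)_{i,j}$ tends to zero.*

**Proof:** Lemma 4.7 gives $\operatorname{Var}\xi_n(f)=\gamma_{h_n}(f,f)/|R_0|+o(1)$. By passing to subsequences and using the Cramér–Wold device, it suffices to prove, for each bounded $f$, that
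$$Ee^{i\xi_n(f)}-e^{-\operatorname{Var}\xi_n(f)/2}\to0.$$
We use Bernstein's blocks. After a translation, $\xi_n(f)=a_nL^{-d/2}S(Q)$ for a scalar array, a bounded sequence $a_n$, and a dyadic cube $Q$ of side $L\asymp\lambda_n$. Fix a power of two $k$ and $\delta\in(0,1/2)$. Divide $Q$ into $k^d$ equal cubes. Let $B_j$ be the contribution to $\xi_n(f)$ of the cells in the $j$-th cube that are at distance at least $\delta L/k$ from its boundary.

Apply Lemma 4.5 and (4.3) to the array formed by the remaining cells, letting first $n\to\infty$ and then $L'\to\infty$. This gives $\limsup_n\operatorname{Var}(\xi_n(f)-\sum_jB_j)\le C\delta$.

Since $\alpha_1(\delta L/k;L^d)\to0$, repeated splitting gives $Ee^{i\sum B_j}-\prod_jEe^{iB_j}\to0$. By (4.4), $E|B_j|^r\le Ck^{-dr/2}$. Davydov's inequality then shows that the covariances of distinct $B_j$ tend to zero. Taylor's formula gives
$$\Big|\prod_jEe^{iB_j}-e^{-\sum_j\operatorname{Var}B_j/2}\Big|\le C\sum_jE|B_j|^r\le Ck^{d(1-r/2)}.$$
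Let $n\to\infty$, then $\delta\to0$ and $k\to\infty$. $\square$

#### Proof of Theorem 3.1

For each $i\ge0$, fix a cover as in (A.3) by brackets of size $2^{-i}$, with endpoints valued in $[0,1]$. Assign to each $f\in\mathcal F$ a bracket $[l_if,u_if]$ containing it. For $i\ge1$, put
$$\mathcal G_i=\{l_if-l_{i-1}f,\ u_if-l_if:\ f\in\mathcal F\}.$$
Then $|\mathcal G_i|\le C4^{\nu i}$, and each $g\in\mathcal G_i$ satisfies $|g|\le1$ and $G|g|\le3\cdot2^{-i}$. Write
$$\|\xi\|_{\mathcal G}=\max_{g\in\mathcal G}|\xi(g)|,\qquad \omega_j(\xi)=\sup_{f\in\mathcal F}|\xi(f-l_jf)|,\qquad i_n=\lceil d\log_2\lambda_n\rceil.$$

Let $\xi=\lambda_n^{d/2}(P_1-P_2)$, where $P_1,P_2$ are probability measures. If $0\le f-l\le w$, then $|\xi(f-l)|\le|\xi(w)|+\lambda_n^{d/2}P_2w$. Using this at level $i_n$ and telescoping, we get for $j<i_n$
$$\omega_j(\xi)\le2\sum_{i=j+1}^{i_n}\|\xi\|_{\mathcal G_i}+\big\|\lambda_n^{d/2}(P_2-G)\big\|_{\mathcal G_{i_n}}+\lambda_n^{-d/2}.\tag{4.6}$$
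For $\xi=\xi_n$ the middle term vanishes. Inequality (4.4) for the sums (4.5) gives $E\|\xi_n\|_{\mathcal G_i}\le C_\delta2^{\delta i}(2^{-\eta i}+\lambda_n^{-\eta})$ for every $\delta>0$. Taking $\delta=\eta/(2d)$ yields
$$\lim_{j\to\infty}\limsup_{n\to\infty}E\,\omega_j(\xi_n)=0.\tag{4.7}$$

Partition $\mathcal F$ according to the value of $l_jf$. Under (3.2), Lemma 4.8 and (4.7) imply $\xi_n\rightsquigarrow\mathcal W$, by Theorems 1.5.4 and 1.5.6 of van der Vaart and Wellner (1996). A tight Gaussian process has paths that are uniformly continuous for its standard deviation semimetric. By (4.3), that semimetric is at most $C(G|f-g|)^\eta$.

Finally, suppose that $c_{f,g}$ is continuous almost everywhere. For fixed $L$, the expression in (3.1) converges as $h\to0$ to the integral in (3.3), by Riemann integrability. By Lemma 4.7 the limit in $L$ is uniform in $h$, so the two limits may be interchanged. $\square$

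### 4.2 Proof of Theorem 3.2

Throughout, $\ell_n\to\infty$ and $\ell_n/\lambda_n\to0$. Put $K_n=|\mathcal K_n|\sim|R_0|(\lambda_n/\ell_n)^d$. After discarding finitely many $n$, we have $1\le\ell_n\le\lambda_n$ and $|\mathcal T_n|\ge C^{-1}(\lambda_n/h_n)^d$. Define
$$X_{n,\mathbf k,\mathbf t}(g)=h_n^d\ell_n^{-d/2}\sum_{\mathbf s\in\mathcal B_{n,\mathbf k}+\mathbf t}\{g(Z(\mathbf s))-Gg\}.$$
Let $\operatorname{av}$ denote an average over $\mathbf k\in\mathcal K_n$, over $\mathbf t\in\mathcal T_n$, or over both. There are constants $c_n\to|R_0|^{-1/2}$ such that
$$\xi_n^*=c_nK_n^{-1/2}\sum_{\mathbf k}\big(X_{n,\mathbf k,\mathbf t_{\mathbf k}}-\operatorname{av}_{\mathbf t}X_{n,\mathbf k,\mathbf t}\big),\qquad \lambda_n^{d/2}(E_*F_n^*-G)=c_nK_n^{1/2}\operatorname{av}_{\mathbf k,\mathbf t}X_{n,\mathbf k,\mathbf t}.\tag{4.8}$$

Put $v_n^*(g)=\operatorname{av}_{\mathbf k}\operatorname{Var}_*X_{n,\mathbf k,\mathbf t_{\mathbf k}}(g)$ and $v_n(g)=\operatorname{av}_{\mathbf k}EX_{n,\mathbf k,\mathbf 0}(g)^2$. For $|g|\le1$,
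$$v_n(g)\le C(G|g|)^{2\eta},\qquad v_n(g)=\gamma_{h_n}(g,g)+o(1).\tag{4.9}$$
The first relation is (4.3). For the second, apply Lemma 4.7 to the blocks inside $R_n$. The other blocks form a vanishing proportion, and their variances are bounded by (4.3).

For a finite family $\mathcal G$ of functions bounded by one, define
$$M_n(\mathcal G)=\big(\operatorname{av}_{\mathbf k,\mathbf t}\|X_{n,\mathbf k,\mathbf t}\|_{\mathcal G}^r\big)^{1/r},\qquad H_n(\mathcal G)=\big(K_n\operatorname{av}_{\mathbf k}\|\operatorname{av}_{\mathbf t}X_{n,\mathbf k,\mathbf t}\|_{\mathcal G}^2\big)^{1/2},\qquad D_n(\mathcal G)=\|v_n^*-v_n\|_{\mathcal G}.$$

#### Lemmas for Block Moments

The next lemma controls all samples of comparable size at once.

**Lemma 4.9** *Let $\Lambda,\ell\ge1$, and let $I$ be a finite set of indices with $\lambda_n\in[\Lambda,2\Lambda)$ and $\ell_n\in[\ell,2\ell)$. For $n\in I$, let $\mathcal G^n$ be a finite family of functions with $|g|\le1$ and $G|g|\le\rho$. Put $N=\sum_{n\in I}|\mathcal G^n|$. Then, for every $\delta>0$,*
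$$\Big\|\max_{n\in I}M_n(\mathcal G^n)\Big\|_r\le C_\delta N^\delta(\rho^\eta+\ell^{-\eta}),\tag{4.10}$$
$$\Big\|\max_{n\in I}H_n(\mathcal G^n)\Big\|_2\le C_\delta N^\delta(\rho^\eta+\Lambda^{-\eta}),\tag{4.11}$$
$$E\max_{n\in I}D_n(\mathcal G^n)\le C_\delta N^\delta(\ell/\Lambda)^{\eta_1}.\tag{4.12}$$

**Proof:** Let $\pi_n$ be deterministic probability measures on finite sets, and let $\Phi_n(x)\ge0$ be random variables. Integrating against the product of the $\pi_n$ shows that
$$E\max_n\int\Phi_n\,d\pi_n\le\max_{(x_n)}E\max_n\Phi_n(x_n).\tag{4.13}$$

*Proof of (4.10).* Cover $\bigcup_{n\in I}\mathcal T_n$ by $O((\Lambda/\ell)^d)$ cubes $\Gamma_{\mathbf j}=2\ell(\mathbf j+[0,1)^d)$. Each contains a proportion at most $C(\ell/\Lambda)^d$ of any $\mathcal T_n$. If $\mathbf t\in\Gamma_{\mathbf j}$, then $\mathcal B_{n,\mathbf k}+\mathbf t$ lies in $\Gamma'_{\mathbf j}=2\ell(\mathbf j+[0,2)^d)$. With empty averages read as zero,
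$$\max_nM_n(\mathcal G^n)^r\le C(\ell/\Lambda)^d\sum_{\mathbf j}\max_n\operatorname{av}_{\mathbf k,\ \mathbf t\in\mathcal T_n\cap\Gamma_{\mathbf j}}\|X_{n,\mathbf k,\mathbf t}\|_{\mathcal G^n}^r .$$
For a given $\mathbf j$, (4.13) allows us to fix one pair $(\mathbf k,\mathbf t)$ for each $n$. What remains is a maximum of at most $N$ normalized weighted sums in the single cube $\Gamma'_{\mathbf j}$. So (4.4) gives (4.10).

*Proof of (4.11).* Use (4.13) to fix one $\mathbf k$ for each $n$. A site belongs to $\mathcal B_{n,\mathbf k}+\mathbf t$ for at most $C(\ell/h_n)^d$ shifts $\mathbf t$. Hence $\operatorname{av}_{\mathbf t}X_{n,\mathbf k,\mathbf t}(g)$ is $C\ell^{d/2}\Lambda^{-d}$ times a sum of the form (4.5). All these sums lie in one cube of side $O(\Lambda)$, so (4.4) applies.

*Proof of (4.12).* By stationarity,
$$D_n(\mathcal G^n)\le\big\|\operatorname{av}_{\mathbf k,\mathbf t}(X_{n,\mathbf k,\mathbf t}^2-EX_{n,\mathbf k,\mathbf t}^2)\big\|_{\mathcal G^n}+K_n^{-1}H_n(\mathcal G^n)^2 .$$
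The last term is handled by (4.11) with $\rho=1$. Put $\Theta=(\Lambda/\ell)^{d/r}$, and write $X^2=(X^2\wedge\Theta)+(X^2-\Theta)_+$. Since
$$(X^2-\Theta)_+\le\Theta^{1-r/2}|X|^r=(\ell/\Lambda)^{\eta_1}|X|^r,$$
the second part is handled by (4.10) with $\rho=1$.

Group the shifts according to the cubes $\Gamma_{\mathbf j}$. The centered average of $X^2\wedge\Theta$ then takes the form $C\Theta(\ell/\Lambda)^d\sum_{\mathbf j}Y_{n,g}(\mathbf j)$. Each $Y_{n,g}(\mathbf j)$ is centered, bounded by one, and $\mathcal A(\Gamma'_{\mathbf j})$-measurable. For $\mathbf j$ in a fixed residue class modulo 2, the cubes $\Gamma'_{\mathbf j}$ form a grid of side $4\ell$. After rescaling, each class is an array with $N$ coordinates $(n,g)$. By (4.4), the expected maximum of this part is at most
$$C_\delta N^\delta\,\Theta\,(\ell/\Lambda)^{d/2}=C_\delta N^\delta(\ell/\Lambda)^{\eta_1}.\qquad\square$$

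**Lemma 4.10** *Assume (A.5). Let $\mathcal G^n$ be families of functions bounded by one, with $|\mathcal G^n|$ bounded by a polynomial in $\lambda_n$. Then, almost surely,*
$$(\log\lambda_n)^2\big\{D_n(\mathcal G^n)^{1/2}+(\ell_n/\lambda_n)^{\eta_1}M_n(\mathcal G^n)\big\}\to0 .$$
*If also $G|g|\le C/\lambda_n$ for all $g\in\mathcal G^n$, then $H_n(\mathcal G^n)\to0$ almost surely.*

**Proof:** Group the indices as in Lemma 4.9, with $\Lambda$ and $\ell$ powers of two. By (A.5), at most $C\Lambda^\zeta$ indices have $\lambda_n<2\Lambda$. So in each group $N$ is bounded by a polynomial in $\Lambda$. Also $\ell/\Lambda\le C\Lambda^{\beta-1}$ in each nonempty group.

Take $\delta$ small in Lemma 4.9. For each quantity in the statement, the expected maximum over a group is then at most $C\Lambda^{-c}$, for some $c>0$. There are $O(1+\log\Lambda)$ groups for each $\Lambda$. Hence the sum of the maxima over all groups has finite expectation, and is finite almost surely. $\square$

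#### Lemma for Tightness

Define the measurable random variables
$$\Omega_{n,j}=2\sum_{i=j+1}^{i_n}E_*\|\xi_n^*\|_{\mathcal G_i}+c_nH_n(\mathcal G_{i_n})+\lambda_n^{-d/2}.$$
By (4.6) and (4.8), $E_*\omega_j(\xi_n^*)\le\Omega_{n,j}$ whenever $j<i_n$.

**Lemma 4.11** *We have $\lim_j\limsup_nE\,\Omega_{n,j}=0$. Under (A.5), also $\lim_j\limsup_n\Omega_{n,j}=0$ almost surely.*

**Proof:** For independent centered random vectors $\psi_k\in\mathbb R^N$, Lemma 8 of Chernozhukov, Chetverikov and Kato (2015) gives
$$E\max_j\Big|\sum_k\psi_{kj}\Big|\le C\Big\{\sqrt{\log(2N)}\,\max_j\Big(\sum_kE\psi_{kj}^2\Big)^{1/2}+\log(2N)\big(E\max_{k,j}\psi_{kj}^2\big)^{1/2}\Big\}.$$
The last square root is at most $(\sum_kE\max_j|\psi_{kj}|^r)^{1/r}$. Apply this conditionally to (4.8). Since $K_n^{1/r-1/2}\asymp(\ell_n/\lambda_n)^{\eta_1}$,
$$E_*\|\xi_n^*\|_{\mathcal G_i}\le Ci\big\{\|v_n^*\|_{\mathcal G_i}^{1/2}+(\ell_n/\lambda_n)^{\eta_1}M_n(\mathcal G_i)\big\}.\tag{4.14}$$
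By (4.9) and Jensen's inequality,
$$\|v_n^*\|_{\mathcal G_i}^{1/2}\le\min\big\{C2^{-\eta i}+D_n(\mathcal G_i)^{1/2},\ M_n(\mathcal G_i)\big\}.\tag{4.15}$$

Under (A.5), use the first bound in (4.15). Apply Lemma 4.10 to the families $\bigcup_{i\le i_n}\mathcal G_i$ and $\mathcal G_{i_n}$. Since $i_n=O(\log\lambda_n)$, almost surely and for all $j$,
$$\limsup_n\Omega_{n,j}\le C\sum_{i>j}i2^{-\eta i}.$$

In general, apply Lemma 4.9 with $I=\{n\}$. Use the first bound in (4.15) when $\ell_n\le\lambda_n^{1/2}$, and the second otherwise. In both cases (4.14) yields
$$EE_*\|\xi_n^*\|_{\mathcal G_i}\le C_\delta\,i\,2^{\delta i}(2^{-\eta i}+\lambda_n^{-\eta/4}).$$
Take $\delta=\eta/(8d)$ and sum over $j<i\le i_n$. Finally, $EH_n(\mathcal G_{i_n})\to0$ by (4.11). $\square$

#### Proof of Theorem 3.2

Fix $j$, and let $\mathcal F_j=\{l_jf:f\in\mathcal F\}$, a finite set. Let $e_{n,j}$ be the bounded Lipschitz distance, for the maximum norm, between the conditional law of $(\xi_n^*(l))_{l\in\mathcal F_j}$ and the law of $(\xi_n(l))_{l\in\mathcal F_j}$. Replacing $f$ by $l_jf$ in both processes gives, for large $n$,
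$$\Delta_n\le\Omega_{n,j}+e_{n,j}+E\,\omega_j(\xi_n).\tag{4.16}$$
The right side is measurable. Put $\mathcal G=\{(l+l')/2:l,l'\in\mathcal F_j\}$ and
$$\varepsilon_n=D_n(\mathcal G)+(\ell_n/\lambda_n)^{\eta_1}M_n(\mathcal G).$$

Consider a sample point and a subsequence along which $\varepsilon_n\to0$. By (4.9) and polarization, the conditional covariance matrix of $(\xi_n^*(l))_l$ differs by $o(1)$ from the bounded matrix $(\gamma_{h_n}(l,l')/|R_0|)_{l,l'}$. The $r$-th absolute moments of the independent summands in (4.8) add up to at most $C\varepsilon_n^r$. Lyapunov's theorem and Lemma 4.8 therefore give $e_{n,j}\to0$ along this subsequence.

Under (A.5), Lemma 4.10 gives $\varepsilon_n\to0$ almost surely. So, on one event of probability one, $e_{n,j}\to0$ for all $j$. Letting $n\to\infty$ and then $j\to\infty$ in (4.16), and using (4.7) and Lemma 4.11, we obtain $\Delta_n\to0$ almost surely. Under (3.2), combine this with Theorem 3.1, since the bounded Lipschitz distance metrizes weak convergence to a tight limit. This proves (i).

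Without (A.5), Lemma 4.9 with $I=\{n\}$ gives $E\varepsilon_n\to0$. The subsequence criterion shows that $e_{n,j}\to0$ in probability. Then (4.16), (4.7) and the first assertion of Lemma 4.11 prove (ii). $\square$

### 4.3 Proof of Theorem 3.3

We use a Boolean model with heavy-tailed grains. Take a Poisson process of points $(\mathbf x,z)\in\mathbb R^d\times[1,\infty)$ with intensity $z^{-2d-1}d\mathbf x\,dz$. Attach to each point the grain $\mathbf x+[0,z)^d$. Let $Z(\mathbf s)$ be the number of grains that cover $\mathbf s$. This field is stationary, and $Z(\mathbf s)$ is Poisson with mean $1/d$.

*Mixing.* Let $S_1,S_2\in\mathfrak R_p(b)$ be at distance at least $k$. A grain meeting both has side at least $k/d$, and $S_1$ consists of at most $\min\{p,b\}$ cubes. The probability that such a grain exists is therefore at most
$$C\int_{k/d}^\infty\big(b+\min\{p,b\}z^d\big)z^{-2d-1}dz\le C\big(bk^{-2d}+\min\{p,b\}k^{-d}\big).$$
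After deleting these grains, the fields on $S_1$ and $S_2$ are independent. Hence $\alpha_p(k;b)$ is at most three times this bound. Both stated estimates follow from $\alpha_p\le1$ and $\min\{1,x\}\le x^\theta$ for $0\le\theta\le1$.

*Proof of (i).* Fix $D\ge8$, and call a grain small if its side is at most $D$. Let $I_{\mathbf s}$ be the indicator that no small grain covers $\mathbf s$. Its covariance function $c_D$ vanishes for $\|\mathbf u\|_\infty\ge D$. The Poisson void probabilities give
$$c_D(\mathbf u)\ge e^{-2}\int_1^D\prod_{i=1}^d(z-|u_i|)_+\,z^{-2d-1}dz\ge0 .$$
In particular, $c_D(\mathbf u)\ge C^{-1}\|\mathbf u\|_\infty^{-d}$ for $1\le\|\mathbf u\|_\infty\le D/4$. Therefore
$$\Sigma_n:=\sum_{\mathbf u\in h_n\mathbb Z^d}c_D(\mathbf u)\ge C^{-1}h_n^{-d}\log D .$$

Condition on the grains that are not small, and let $A_n$ be the set of sampling sites they leave uncovered. Then $F_n(0)=N_n^{-1}\sum_{\mathbf s\in A_n}I_{\mathbf s}$. By Markov's inequality, $|\mathcal S_n\setminus A_n|\le N_n/4$ with probability at least $1-4D^{-d}$. On this event, for large $n$,
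$$\sum_{\mathbf s,\mathbf s'\in A_n}c_D(\mathbf s-\mathbf s')\ge\{(1-o(1))N_n-2|\mathcal S_n\setminus A_n|\}\Sigma_n\ge N_n\Sigma_n/3 .$$
So the conditional variance of $\xi_n(0)$ is at least $C^{-1}\log D$.

After conditional centering, $\xi_n(0)$ is a sum of $O(\lambda_n^d)$ contributions of unit cells. Each is $O(\lambda_n^{-d/2})$, and their range of dependence is at most $D+1$. For a fixed range and variance bounded below, the error of normal approximation is at most a constant times the sum of the third absolute moments (Chen and Shao, 2004). Here this sum is $O(\lambda_n^{-d/2})$. Whatever the conditional mean, it follows that for every $t>0$,
$$\limsup_nP(|\xi_n(0)|\le t)\le4D^{-d}+Ct(\log D)^{-1/2}.$$
Let $D\to\infty$.

*Proof of (ii).* By (i), there is a sequence $a_n\to\infty$ with $P(|\xi_n(0)|\le a_n+1)\to0$. Choose multiples $\ell_n$ of $h_n$ with $\ell_n\to\infty$, $\ell_n=O(\lambda_n^{1/2})$ and $\ell_n^d=o(a_n^2)$. The identity (4.8) does not use mixing, and $|X_{n,\mathbf k,\mathbf t}|\le C\ell_n^{d/2}$. Hence $E_*\xi_n^*(0)^2\le C\ell_n^d$. For $\varphi(x)=\min\{1,(|x(0)|-a_n)_+\}$, we get $E_*\varphi(\xi_n^*)\to0$ and $E\varphi(\xi_n)\to1$. $\square$

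### 4.4 Proof of Corollary 3.4

List the pairs $(n,\ell)$, $\ell\in\mathcal L_n$, in order of $n$, and regard them as one sequence of designs. This sequence satisfies (A.4). It satisfies (A.5) because $\sum_n|\mathcal L_n|\lambda_n^{-\zeta-\zeta'}<\infty$. Theorem 3.2(i) gives the first assertion.

The norm of a nonzero tight centered Gaussian element has a continuous distribution function (Tsirelson, 1975). By Theorem 3.1, the distribution function of $\sup_z|\xi_n(z)|$ converges uniformly to that of $\sup_z|\mathcal W(z)|$. By the first assertion, the same holds almost surely for the bootstrap distribution function at the selected length. The coverage statement follows. $\square$

## References

- Andrews, D. W. K. and Pollard, D. (1994). An introduction to functional central limit theorems for dependent stochastic processes. *International Statistical Review*, **62**, 119–132.
- Ben Hariz, S. (2005). Uniform CLT for empirical process. *Stochastic Processes and Their Applications*, **115**, 339–358.
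- Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. *Annals of Probability*, **10**, 1047–1050.
- Bradley, R. C. (1993). Equivalent mixing conditions for random fields. *Annals of Probability*, **21**, 1921–1926.
- Bucchia, B. and Wendler, M. (2017). Change-point detection and bootstrap for Hilbert space valued random fields. *Journal of Multivariate Analysis*, **155**, 344–368.
- Bühlmann, P. (1994). Blockwise bootstrapped empirical process for stationary sequences. *Annals of Statistics*, **22**, 995–1012.
- Bühlmann, P. and Künsch, H. R. (1999). Comment on "Prediction of spatial cumulative distribution functions using subsampling". *Journal of the American Statistical Association*, **94**, 97–99.
- Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Annals of Probability*, **32**, 1985–2028.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, **162**, 47–70.
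- Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, **13**, 691–696.
- Dedecker, J., Kroll, M., Merlevède, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.
- Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability*, **10**, 689–701.
- Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Mathematica*, **52**, 159–186.
- Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory of Probability and Its Applications*, **20**, 135–141.
- Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications*, **5**, 204–208.
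- Künsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Annals of Statistics*, **17**, 1217–1241.
- Liu, R. Y. and Singh, K. (1992). Moving blocks jackknife and bootstrap capture weak dependence. In *Exploring the Limits of Bootstrap*, 225–248. Wiley, New York.
- McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.
- Naik-Nimbalkar, U. V. and Rajarshi, M. B. (1994). Validity of blockwise bootstrap for empirical processes with stationary observations. *Annals of Statistics*, **22**, 980–994.
- Peligrad, M. (1998). On the blockwise bootstrap for empirical processes for stationary sequences. *Annals of Probability*, **26**, 877–901.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique.
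- Pisier, G. (2010). Complex interpolation between Hilbert, Banach and operator spaces. *Memoirs of the American Mathematical Society*, no. 978.
- Radulović, D. (1996). The bootstrap for empirical processes based on stationary observations. *Stochastic Processes and Their Applications*, **65**, 259–279.
- Radulović, D. and Wegkamp, M. (2017). Weak convergence of stationary empirical processes. arXiv:1704.07873.
- Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer, Berlin.
- Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, **8**, 273–303.
- Tewes, J., Nordman, D. J. and Politis, D. N. (2017). Convolved subsampling estimation with applications to block bootstrap. arXiv:1706.07237.
- Tsirelson, V. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory of Probability and Its Applications*, **20**, 847–856.
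- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
- Zhu, J. and Lahiri, S. N. (2002). Weak convergence of blockwise bootstrapped empirical processes for stationary random fields with statistical applications. Technical Report 1070, Department of Statistics, University of Wisconsin–Madison.
- Zhu, J. and Lahiri, S. N. (2007). Bootstrapping the empirical distribution function of a spatial process. *Statistical Inference for Stochastic Processes*, **10**, 107–145.
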